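\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\par\bigskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
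\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Persistence of generalized Wiener bridges and the lower tail of\\[1mm]
one-sided Kolmogorov--Smirnov laws with estimated parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $Y$ be a Wiener process on $[0,1]$ conditioned on the vanishing of finitely many Wiener integrals, and let $p(\eps)=\PP(\sup Y\leq\eps)$. For arbitrary square integrable integrands we prove that $-\log p(\eps)$ lies between $\cE(\eps)-O(\log(1/\eps))$ and $\sqrt{6/5}\,\cE(\eps)+2$ as $\eps\downarrow0$, where $\cE(\eps)$ is the minimum of an explicit convex functional. The factor $\sqrt{6/5}=1.0954\ldots$ cannot be lowered to $1.09$. If the integrands belong to $L^q$ for some $q>2$, then $p(\eps)$ is either asymptotic to $C\eps^\nu$ with an explicit integer $\nu$ or smaller than every power of $\eps$, and a monotonicity criterion decides which. We compute $\lim\eps^2\log p(\eps)$ in all cases. For the limit laws of the one-sided Lilliefors statistics for normality and exponentiality, we show that $-\log p(\eps)$ is asymptotic to explicit multiples of $\eps^{-2}|\log\eps|^{-1}$ and $\eps^{-2}|\log\eps|^{-2}$, respectively.
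\end{abstract}

\section{Introduction}

This paper studies the probability that a generalized Wiener bridge stays below a low level $\eps$. For the ordinary bridge, Smirnov's formula gives $1-\ee^{-2\eps^2}\sim2\eps^2$, and this is the limit law of the one-sided Kolmogorov--Smirnov statistic. When parameters are estimated efficiently, the bridge is replaced by a finite rank perturbation, see Darling \cite{Dar55}, Kac, Kiefer and Wolfowitz \cite{KKW} and Durbin \cite{Dur73}. In general no closed formula is then available.

Quadratic functionals of these processes are well understood. Barczy and Lovas \cite{BL} found the Karhunen--Lo\`eve (KL) expansion for a smooth perturbation of rank one, and $L^2$ small deviations were studied by Nazarov \cite{Naz} and Petrova \cite{Pet}, see also their survey \cite{NP}. Work on the supremum has concentrated on numerical evaluation and on the upper tail, see Lilliefors \cite{Lil67}, \cite{Lil69}, Durbin \cite{Dur75}, \cite{Dur85} and Parker \cite{Par}. The lower tail of the supremum is a persistence problem, in the sense of Li and Shao \cite{LS} and Aurzada and Simon \cite{AS}. The closest earlier result that we know is due to Darling \cite{Dar83}, who solved this problem exactly for the mean-centered Wiener bridge. To our knowledge, even the order of the logarithm of the lower tail was unknown for the tests of normality and exponentiality. As we shall see, a single linear condition can turn a power law into exponential decay. Neither the KL eigenvalues nor the logarithmic two-sided small ball asymptotics detect this change, see Appendix \ref{App}.

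Let $(B_t)_{t\in[0,1]}$ be a standard Wiener process. Its Cameron--Martin space $H$ consists of the absolutely continuous functions $f$ with $f(0)=0$ and $f'\in L^2([0,1])$. We write $\langle f,g\rangle:=\int_0^1f'g'\,\dd t$, $\|f\|^2:=\langle f,f\rangle$, $\langle g,B\rangle:=\int_0^1g'\,\dd B$ and $\iota(t):=t$. The symbol $\sim$ means that a ratio tends to $1$, and $\asymp$ that it stays between two positive constants. Limits are taken as $\eps\downarrow0$ unless stated otherwise.

Let $V\subset H$ be a subspace of dimension $m\in\NN$ with orthonormal basis $g_1,\dots,g_m$, and put
\begin{equation}\label{defY}
 Y_t:=B_t-\sum_{i=1}^m g_i(t)\int_0^1g_i'(s)\,\dd B_s,\qquad
 p(\eps):=\PP\Big(\sup_{t\in[0,1]}Y_t\leq\eps\Big).
\end{equation}
The process $Y$ is independent of the standard normal vector $\xi:=(\langle g_i,B\rangle)_{i\leq m}$. Hence it has the law of $B$ given $\xi=0$, see also Sottinen and Yazigi \cite{SY}. The process of \cite{BL} is the case $m=1$, $g_1\in C^2([0,1])$.

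For a regular family of distribution functions $F_\theta$ and an efficient estimator $\widehat\theta_n$, the limit distribution function of $\sqrt n\sup_x(F_n(x)-F_{\widehat\theta_n}(x))$ is $p$, where $F_n$ is the empirical distribution function and
\begin{equation}\label{Durbin}
 V=\spn\big\{\iota,\ (\partial_{\theta_1}F_\theta)\circ F_\theta^{-1},\ \dots,\ (\partial_{\theta_{m-1}}F_\theta)\circ F_\theta^{-1}\big\},
\end{equation}
see \cite{Dur73}. The derivatives of the last $m-1$ functions are the scores of the family, written in the quantile scale.

Let $-a=-2.338107\ldots$ be the largest zero of the Airy function $\Ai$, and let
\[
 \kappa:=\frac{2a^3}{27}=0.946802\ldots.
\]
We call $f\in H$ {\sl admissible} if $f\perp V$ and $\min f>-\eps$, and we define
\begin{equation}\label{defE}
 \cE(\eps):=\inf\left\{\int_0^1\left(\frac{f'(t)^2}{2}+\frac{\kappa}{(\eps+f(t))^2}\right)\dd t\ :\ f\ \text{admissible}\right\}.
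\end{equation}
Our main result makes no assumption on $V$ beyond its finite dimension.

\begin{Thm}\label{ThmMain}
For every $m\in\NN$ there is a constant $C_m$ such that, for all $m$-dimensional subspaces $V\subset H$ and all $\eps\in(0,1]$,
\begin{equation}\label{main}
 \cE(\eps)-(3m+2)\log\frac1\eps-C_m\ \leq\ -\log p(\eps)\ \leq\ \sqrt{\frac65}\;\cE(\eps)+2.
\end{equation}
\end{Thm}

All proofs are collected in Section \ref{Proofs}. Whenever $p$ decays faster than every power, \eqref{main} determines $\log p$ asymptotically to within ten percent. One should think of $f$ as the mean of $-Y$ on the event under study. The first term in \eqref{defE} is the usual Cameron--Martin cost, which governs non-crossing probabilities with a large trend, see Hashorva, Mishura and Shevchenko \cite{HMS}. The second term is the cost of staying close to a wall without touching it. Such an inverse square repulsion is a familiar heuristic in the physics of interfaces, see Fisher \cite{Fis}. The role of the Airy function for Brownian motion near a curved wall is known from Groeneboom \cite{Gro} and Ferrari and Spohn \cite{FS}.

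Next we decide when $p$ obeys a power law. Extend every $g\in H$ by $g(t):=g(1)$ for $t>1$. Let $\cC$ be the cone of those $g\in V$ that are concave on $[0,\infty)$, that is, concave and non-decreasing on $[0,1]$. Let $S\subset(0,1]$ be the union of the supports, in $(0,\infty)$, of the measures $-g''$ with $g\in\cC$. Consider the condition
\begin{itemize}
\item[(P)] $S$ is finite, and every $g\in V$ that is concave on each component of $(0,\infty)\setminus S$ is affine on each of these components.
\end{itemize}
For finite $S$ we put $L_S:=\spn\{t\mapsto\min(t,s):s\in S\}$ and $d:=\dim(V\cap L_S)$.

\begin{Thm}\label{ThmPower}
Assume that there is $q>2$ such that $g'\in L^q([0,1])$ for all $g\in V$.
\begin{itemize}
\item[{\rm(i)}] If {\rm(P)} holds, then
\[
 p(\eps)\sim C\eps^{\nu},\qquad \nu:=3|S|-d+{\bf 1}_{\{1\notin S\}},
\]
where $C\in(0,\infty)$ is given by \eqref{constant}.
\item[{\rm(ii)}] If {\rm(P)} fails, then $p(\eps)=o(\eps^N)$ for every $N\in\NN$.
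\end{itemize}
\end{Thm}

The other extreme is decay on the scale $\exp(-c\eps^{-2})$. Here the constant can be found for every $V$. Under an integral with respect to $\dd t$, the derivative of a monotone function always means its pointwise derivative, which exists almost everywhere.

\begin{Thm}\label{ThmAiry}
For every finite dimensional $V\subset H$,
\begin{equation}\label{airy}
 \lim_{\eps\downarrow0}\eps^2\log p(\eps)
 =-\kappa\,\sup\left\{\frac{\big(\int_0^1|g''|^{2/3}\,\dd t\big)^3}{g'(0+)^2}\ :\ g\in\cC,\ 0<g'(0+)<\infty\right\},
\end{equation}
where $\sup\emptyset:=0$. The supremum is at most $1$.
\end{Thm}

The most common tests fall between these two regimes, because their monotone scores are unbounded. For a non-decreasing function $h$ on $(0,1)$, put
\begin{gather*}
 I:=\int_0^1(h')^{2/3}\,\dd t,\qquad \ell(t):=h(1-t)-h(t),\quad t\in(0,\tfrac12),\\
 \omega(r):=\sup\Big\{\int_{(0,1)}\phi\,\dd h\ :\ \phi\in H,\ \phi(1)=0,\ 0\leq\phi\leq1,\ \tfrac12\|\phi\|^2\leq r\Big\},\quad r>0.
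\end{gather*}

\begin{Thm}\label{ThmUnb}
Let $V=\spn\{\iota,g\}$, where $h:=g'$ is non-decreasing, unbounded and in $L^q([0,1])$ for some $q>2$. Assume that $I>0$. Then $I<\infty$ and
\begin{equation}\label{unb}
 -\log p(\eps)\sim\cE(\eps)\sim\cM(\eps):=\inf_{r>0}\left\{\eps^2r+\frac{\kappa I^3}{\eps^2\omega(r)^2}\right\}.
\end{equation}
In particular:
\begin{itemize}
\item[{\rm(i)}] if $\ell(t)\sim c\,|\log t|^{\gamma}$ as $t\downarrow0$, with $c,\gamma>0$, then $-\log p(\eps)\sim\kappa I^3\eps^{-2}\ell(\eps^4)^{-2}$;
\item[{\rm(ii)}] if $\ell(t)\asymp t^{-\beta}$ as $t\downarrow0$, with $\beta\in(0,\frac12)$, then $-\log p(\eps)\asymp\eps^{-2(1-2\beta)/(1+2\beta)}$.
\end{itemize}
If $h(1-t)=-h(t)$, then all these assertions remain true when $V$ is enlarged by finitely many functions whose derivatives are invariant under $t\mapsto1-t$.
\end{Thm}

We first specialize to the process of Barczy and Lovas.

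\begin{Cor}\label{CorBL}
Let $V=\spn\{g\}$, where $g\in C^2([0,1])$, $g(0)=0$, $\|g\|=1$ and $g\neq\pm\iota$. If $g$ or $-g$ is concave and non-decreasing, then
\[
 \log p(\eps)\sim-\frac{2a^3}{27\,g'(0)^2}\left(\int_0^1|g''|^{2/3}\,\dd t\right)^3\frac1{\eps^2}.
\]
Otherwise $p(\eps)\sim C\eps$ with some $C\in(0,\infty)$.
\end{Cor}

Then we turn to goodness-of-fit tests.

\begin{Cor}\label{CorKS}
Let $V$ be given by \eqref{Durbin}.
\begin{itemize}
\item[{\rm(i)}] Assume that the scores are continuous on $(0,1)$ and belong to $L^q([0,1])$ for some $q>2$. If no non-zero linear combination of them is monotone, then $p(\eps)\sim C\eps^2$ with some $C\in(0,\infty)$. Otherwise $p(\eps)=o(\eps^N)$ for every $N\in\NN$.
\item[{\rm(ii)}] The following relations hold, with constants $C\in(0,\infty)$ depending on the row.
\end{itemize}
\begin{center}\upshape
\renewcommand{\arraystretch}{2}
\begin{tabular}{lll}
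family & estimated parameters & lower tail\\ \hline
Cauchy & location and scale & $p(\eps)\sim C\eps^2$\\
normal & variance only & $p(\eps)\sim C\eps^2$\\
Laplace & location and scale & $p(\eps)\sim C\eps^4$\\
exponential & scale & $\log p(\eps)\sim-\dfrac{a^3}{8\,\eps^2\log^2(1/\eps)}$\\
normal & mean, with or without variance & $\log p(\eps)\sim-\dfrac{\sqrt3\,\pi a^3}{72\,\eps^2\log(1/\eps)}$\\
logistic & location, with or without scale & $\log p(\eps)\sim-\dfrac{2a^3}{27\,\eps^2}$
\end{tabular}
\end{center}
\end{Cor}

Three remarks describe the scope of these results. Their assertions are proved at the end of Section \ref{Proofs}.

\begin{Rem}\label{RemSharp}
The coefficient $1$ of $\cE(\eps)$ on the left of \eqref{main} is optimal. The coefficient $\sqrt{6/5}=1.09544\ldots$ on the right cannot be replaced by a number smaller than $3/\sqrt{8\kappa}=1.09005\ldots$, even for $m=1$.
\proofend
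\end{Rem}

\begin{Rem}\label{RemCantor}
Theorem \ref{ThmMain} also covers singular perturbations. If $V=\spn\{g\}$ and $1-g'$ is the Cantor function, then $-\log p(\eps)\asymp\eps^{-2\log2/\log3}$. In this example we do not obtain an asymptotic equivalent of $\log p$. Outside the power law regime, we also leave open the asymptotics of $p$ itself, as opposed to $\log p$.
\proofend
\end{Rem}

\begin{Rem}\label{RemL2}
Part (ii) of Theorem \ref{ThmPower} is false for $q=2$. If $V=\spn\{g\}$ with $g'(t)=t^{-1/2}(2-\log t)^{-3/4}$, then $S=(0,1]$, and yet $p(\eps)\geq\eps^K$ for some $K$ and all small $\eps$.
\proofend
\end{Rem}

\section{Proofs}\label{Proofs}

By symmetry, $p(\eps)=\PP(\min Y\geq-\eps)$, and we use this form throughout. Integrals without an indicated measure are Lebesgue integrals over $[0,1]$. Note that $\max|f|\leq\|f\|$ for $f\in H$, and that the choice $f=0$ gives $\cE(\eps)\leq\kappa\eps^{-2}$.

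For a positive absolutely continuous function $u$ on a compact interval $J$, the inequality $\frac12u'^2+\kappa u^{-2}\geq\sqrt{2\kappa}\,|u'|/u$ gives
\begin{equation}\label{osc}
 \int_J\Big(\frac12u'^2+\kappa u^{-2}\Big)\dd t\geq\sqrt{2\kappa}\,\log\frac{\max_Ju}{\min_Ju}.
\end{equation}
Hence $\eps+f$ stays bounded away from zero along a minimizing sequence in \eqref{defE}. A subsequence converges weakly in $H$, and therefore uniformly, so the infimum is attained.

Let $\psi$ be the positive multiple of $x\mapsto\Ai(\frac{2a}3x-a)$ with $\int_0^\infty\psi^2\,\dd x=1$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and
\begin{equation}\label{ode}
 -\tfrac12\psi''+2\kappa x\psi=3\kappa\psi.
\end{equation}
The function $y=\psi^2$ satisfies $y'''=(16\kappa x-24\kappa)y'+8\kappa y$. Multiplying by $x^j$, $j=1,2$, and integrating by parts gives $(2j+1)\int_0^\infty x^jy\,\dd x=3j\int_0^\infty x^{j-1}y\,\dd x$. Together with \eqref{ode}, this yields
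\begin{equation}\label{moments}
 \int_0^\infty x\psi^2\,\dd x=1,\qquad\int_0^\infty x^2\psi^2\,\dd x=\frac65,\qquad\int_0^\infty\psi'^2\,\dd x=2\kappa.
\end{equation}
Since $\psi$ is positive, it is the Dirichlet ground state in \eqref{ode}. By scaling, for every number $u>0$ and every $w$ in the Sobolev space $H_0^1(0,\infty)$,
\begin{equation}\label{ground}
 \int_0^\infty\Big(\frac12w'^2+\frac{2\kappa x}{u^3}w^2\Big)\dd x\geq\frac{3\kappa}{u^2}\int_0^\infty w^2\,\dd x.
\end{equation}

Our first lemma bounds $p$ from below. Its test process is a rescaled version of the diffusion of Ferrari and Spohn \cite{FS}. Rescalings of this kind are classical for tubes of variable width, see Novikov \cite{Nov}. Thanks to log-concavity, the test process has to satisfy the linear constraints, and even the initial condition, only in the mean.

\begin{Lem}\label{LemTest}
Let $f$ be admissible, and let $\sigma$ be absolutely continuous, with $\sigma'\in L^2([0,1])$ and $0<\sigma\leq\eps+f$ on $[0,1]$. Then
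\begin{equation}\label{test}
 -\log p(\eps)\leq\frac12\|f\|^2+\frac1{10}\int\sigma'^2+\kappa\int\sigma^{-2}+\frac12\log\frac{\sigma(0)}{\sigma(1)}.
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Put $\vartheta:=\psi'/\psi$, and let $Z$ be the stationary solution of $\dd Z_\tau=\vartheta(Z_\tau)\,\dd\tau+\dd W_\tau$, where $W$ is a Wiener process. The scale density $\psi^{-2}$ is integrable neither at $0$ nor at $\infty$, so $Z$ stays in $(0,\infty)$. Its invariant density is $\psi^2$. By \eqref{moments} and integration by parts,
\[
 \EE Z_\tau=1,\quad\EE(Z_\tau-1)^2=\tfrac15,\quad\EE\vartheta(Z_\tau)=0,\quad
 \EE\big(Z_\tau\vartheta(Z_\tau)\big)=-\tfrac12,\quad\EE\vartheta(Z_\tau)^2=2\kappa.
\]
Let $\tau(t):=\int_0^t\sigma^{-2}\,\dd s$ and $X_t:=\eps+f(t)+\sigma(t)(Z_{\tau(t)}-1)$. Then $X>0$, $\EE X_0=\eps$, and
\[
 \dd X_t=b_t\,\dd t+\dd\widetilde W_t,\qquad
 b_t:=f'(t)+\sigma'(t)(Z_{\tau(t)}-1)+\frac{\vartheta(Z_{\tau(t)})}{\sigma(t)}.
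\]
Here $\widetilde W_t:=\int_0^t\sigma(s)\,\dd W_{\tau(s)}$ is a Wiener process in the time-changed filtration, independent of $X_0$. The moments above show that $\EE b_t=f'(t)$ and that $\frac12\EE\int b^2$ equals the right-hand side of \eqref{test}. In particular, the vector $\zeta:=(\int_0^1g_i'\,\dd X)_{i\leq m}$ has mean $(\langle g_i,f\rangle)_{i\leq m}=0$.

Let $\WW$ be the Wiener measure, and let $Q_x$ be the law of $X-x$ given $X_0=x$. We use F\"ollmer's inequality: the relative entropy with respect to $\WW$ of a Wiener process plus an adapted drift is at most half the expected squared $H$-norm of that drift, see Lehec \cite[Proposition 1]{Leh}. Thus, for almost every $x$, the law $Q_x$ has a density $D_x$ with respect to $\WW$, and
\[
 \int\log D_x\,\dd Q_x\leq\frac12\EE\Big(\int b^2\,\Big|\,X_0=x\Big).
\]

Define
\[
 F(x,y):=\PP\Big(x+Y+\sum_{i=1}^my_ig_i\geq0\ \text{on }[0,1]\Big),\qquad(x,y)\in\RR\times\RR^m.
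\]
This function is log-concave, since Gauss measures are log-concave (Borell \cite{Bor74}). Let $K_x$ be the set of paths with minimum at least $-x$. As $Y$ and $\xi$ are independent, $\WW(K_x\mid\xi)=F(x,\xi)$. Hence $F(x,\xi)>0$ almost surely on $K_x$, and $\int_{K_x}F(x,\xi)^{-1}\,\dd\WW\leq1$. Since $Q_x(K_x)=1$, Jensen's inequality gives
\[
 \int\log\frac1{F(x,\xi)D_x}\,\dd Q_x\leq0.
\]
Averaging over $x$ and using the convexity of $-\log F$, we obtain
\[
 -\log p(\eps)=-\log F(\EE X_0,\EE\zeta)\leq\EE\big(-\log F(X_0,\zeta)\big)\leq\frac12\EE\int b^2.
\]
\proofend

The next lemma will bound $p$ from above. What matters is that its right-hand side does not depend on the drift $f$.

\begin{Lem}\label{LemL2}
Let $f\in H$, let $u$ be positive and continuous on $[0,1]$, and put $\lambda:=2\kappa u^{-3}$ and $X^x:=x+B+f$. For bounded open intervals $A_0,A_1\subset(0,\infty)$,
\[
 \int_{A_0}\EE\Big(\ee^{-\int\lambda X^x};\ \min X^x>0,\ X_1^x\in A_1\Big)\dd x
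 \leq\sqrt{|A_0|\,|A_1|}\,\exp\Big(-3\kappa\int u^{-2}\Big).
\]
\end{Lem}

\noindent{\bf Proof.}
On a time interval where $f'=b$ and $u$ are constant, the Feynman--Kac semigroup has generator $L=\frac12\partial_x^2+b\,\partial_x-\lambda x$ with the Dirichlet condition at $0$. For $w$ in its domain we have $\int_0^\infty ww'\,\dd x=0$. So \eqref{ground} gives $\int_0^\infty wLw\,\dd x\leq-3\kappa u^{-2}\int_0^\infty w^2\,\dd x$, and the norm of $\ee^{tL}$ on $L^2(0,\infty)$ is at most $\ee^{-3\kappa t/u^2}$. By the Markov property and the Cauchy--Schwarz inequality, the assertion follows when $f'$ and $u$ are step functions.

In general, approximate $f$ uniformly by piecewise linear functions and $u$ uniformly by step functions. The event in the expectation is an open set of paths, so Fatou's lemma completes the proof.
\proofend

\noindent{\bf Proof of Theorem \ref{ThmMain}.}
Let $f$ be a minimizer in \eqref{defE}, and put $u:=\eps+f$.

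For the second inequality, let $c:=(5/6)^{1/4}$ and apply Lemma \ref{LemTest} to $cf$ and $\sigma:=\eps+cf=(1-c)\eps+cu$. This gives
\[
 -\log p(\eps)\leq\frac35c^2\|f\|^2+\frac\kappa{c^2}\int u^{-2}+\frac12\log\frac1{1-c}\leq\sqrt{\frac65}\,\cE(\eps)+2.
\]

For the first inequality, put $\lambda:=2\kappa u^{-3}$. The admissible functions form an open subset of $V^\perp$, so
\begin{equation}\label{EL}
 \langle f,\phi\rangle=\int\lambda\phi,\qquad\phi\in V^\perp.
\end{equation}
This means that $g(t):=f(t)-\int_0^1\min(s,t)\lambda(s)\,\dd s$ belongs to $V$. Therefore $\langle g,B\rangle=\langle f,B\rangle-\int\lambda B$ is a linear function of $\xi$. Taking $\phi=f$ in \eqref{EL}, we also get
\begin{equation}\label{virial}
 \eps\int\lambda=\int\lambda u-\int\lambda f=2\kappa\int u^{-2}-\|f\|^2\leq2\cE(\eps)\leq2\kappa\eps^{-2}.
\end{equation}

Let $\delta:=\eps^3$, and consider the event
\[
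 G:=\{\min Y\geq-\eps,\ Y_1\leq2/\eps\}\cap\{|\xi|\leq\delta,\ \langle g,B\rangle\geq0\}.
\]
Its two parts are independent, and the second has probability at least $c_m\delta^m$, where $c_m>0$ depends only on $m$. Moreover, $\PP(Y_1>2/\eps)\leq\ee^{-2/\eps^2}\leq\ee^{-\cE(\eps)}$. Hence
\begin{equation}\label{G}
 p(\eps)\leq\ee^{-\cE(\eps)}+c_m^{-1}\eps^{-3m}\PP(G).
\end{equation}
Put $A_0:=(\eps+\delta,\eps+2\delta)$ and $A_1:=(0,6/\eps)$, and let $x\in A_0$. On $G$ we have $\max|B-Y|\leq|\xi|\leq\delta$, so $\min(x+B)>0$ and $x+B_1\in A_1$. By the Cameron--Martin formula,
\begin{align*}
 \PP(G)&\leq\EE\Big(\ee^{\langle f,B\rangle-\int\lambda B};\ \min(x+B)>0,\ x+B_1\in A_1\Big)\\
 &=\exp\Big(\frac12\|f\|^2+x\int\lambda\Big)\EE\Big(\ee^{-\int\lambda X^x};\ \min X^x>0,\ X^x_1\in A_1\Big).
\end{align*}
We average over $x\in A_0$ and use Lemma \ref{LemL2} and \eqref{virial}:
\[
 \PP(G)\leq\sqrt{\frac6{\eps\delta}}\,\exp\Big(\frac12\|f\|^2+(\eps+2\delta)\int\lambda-3\kappa\int u^{-2}\Big)
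 \leq\sqrt6\,\ee^{4\kappa}\eps^{-2}\ee^{-\cE(\eps)}.
\]
Together with \eqref{G}, this proves the first inequality.
\proofend

We record a form of integration by parts that is needed twice. Let $T\subset(0,1]$ be finite, and let $\Delta(t)$ be the distance of $t$ from $T\cup\{0\}$. Let $g\in H$ be concave on each component of $(0,\infty)\setminus T$, with $g'\in L^q$ for some $q>2$. Let $\mu$ be the measure $-g''$ on $(0,\infty)\setminus T$; it is carried by $(0,1]$. Then
\begin{equation}\label{ibp}
 \int\Delta^\theta\,\dd\mu<\infty\quad\text{for }\theta>\frac1q,\qquad
 \langle g,\phi\rangle=\int\phi\,\dd\mu\quad\text{for }\phi\in H\text{ vanishing on }T.
\end{equation}
Indeed, the piecewise monotonicity of $g'$ gives $|g'|=O(\Delta^{-1/q})$. The first assertion follows by summing over the sets $\{2^{-j-1}<\Delta\leq2^{-j}\}$. In the second, the boundary terms vanish because $|\phi|\leq\|\phi\|\Delta^{1/2}$.

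\bigskip

\noindent{\bf Proof of Theorem \ref{ThmPower}.}
Let $g_0$ be the sum of a maximal linearly independent subset of $\cC$. Every element of $\cC$ is a linear combination of this subset, so the support of $-g_0''$ is $S$. If $S$ is finite, then
\begin{equation}\label{g0}
 g_0(t)=\sum_{s\in S}\alpha_s\min(t,s)\qquad\text{with all }\alpha_s>0.
\end{equation}

\smallskip
\noindent{\sl Part {\rm(i)}, step 1: conditioning on the values on $S$.}
Write $S=\{s_1<\dots<s_k\}$, where $k\geq0$, and put $s_0:=0$. A combination $\sum_jc_jY_{s_j}$ vanishes almost surely if and only if $\sum_jc_j\min(\cdot,s_j)\in V$. Hence $(Y_{s_j})_{j\leq k}$ has a centered Gauss density $\gamma$ on a subspace $\cX\subset\RR^k$ of dimension $k-d$. By \eqref{g0}, the set
\[
 \Pi:=\{z\in\cX:z_j>-1\text{ for all }j\}
\]
is a bounded neighbourhood of $0$ in $\cX$. On a zero-dimensional space we use the counting measure, and all densities equal $1$.

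Let $v_1,\dots,v_n$ be a basis of a complement of $V\cap L_S$ in $V$, and put $\zeta:=(\langle v_i,B\rangle)_{i\leq n}$. The Gauss vector $(B_{s_1},\dots,B_{s_k},\zeta)$ is non-degenerate. All Gauss conditional laws below are the versions given by linear regression. Let $\PP_x$ be the law of $B$ given $(B_{s_j})_{j\leq k}=x$, and let $\varphi_x$ be the density of $\zeta$ under $\PP_x$. For $x\in\cX$, the law of $Y$ given $(Y_{s_j})_{j\leq k}=x$ is $\PP_x(\,\cdot\mid\zeta=0)$.

Put $K:=\{\min B\geq-\eps\}$. For $z\in\Pi$, the function
\[
 \chi_{\eps,z}(y):=\frac{\varphi_{\eps z}(y)\PP_{\eps z}(K\mid\zeta=y)}{\PP_{\eps z}(K)},\qquad y\in\RR^n,
\]
is a log-concave density of $\zeta$ under $\PP_{\eps z}(\,\cdot\mid K)$, and
\begin{equation}\label{decomp}
 p(\eps)=\eps^{k-d}\int_\Pi\gamma(\eps z)\PP_{\eps z}(K)\,\frac{\chi_{\eps,z}(0)}{\varphi_{\eps z}(0)}\,\dd z.
\end{equation}
Under $\PP_{\eps z}$ the path consists of $k$ independent bridges, followed by a Wiener process if $s_k<1$. By the reflection principle, $\eps^{-2k-{\bf 1}_{\{1\notin S\}}}\PP_{\eps z}(K)$ converges, uniformly on $\Pi$, to
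\[
 \Lambda(z):=\sqrt{\frac2{\pi(1-s_k)}}\,(1+z_k)\prod_{j=1}^k\frac{2(1+z_{j-1})(1+z_j)}{s_j-s_{j-1}}.
\]
Here $z_0:=0$, and the factors in front of the product are omitted if $s_k=1$.

In steps 2 and 3 we construct a density $\chi$ such that $\chi_{\eps,z}(0)\to\chi(0)\in(0,\infty)$ uniformly in $z\in\Pi$. Then \eqref{decomp} proves (i), with
\begin{equation}\label{constant}
 C=\frac{\gamma(0)\chi(0)}{\varphi_0(0)}\int_\Pi\Lambda(z)\,\dd z.
\end{equation}
We may assume that $n\geq1$. To obtain uniformity, we argue along an arbitrary sequence of pairs $(\eps,z)$ with $\eps\downarrow0$ and $z\in\Pi$.

\smallskip
\noindent{\sl Part {\rm(i)}, step 2: weak convergence of $\zeta$.}
Let $X$ have the law of $\eps+B$ under $\PP_{\eps z}(\,\cdot\mid K)$. Its pieces are independent and conditioned to stay positive, and their prescribed end values tend to $0$. The finite dimensional distributions of $X$ converge to those of a concatenation $X^*$ of independent Brownian excursions on the intervals $[s_{j-1},s_j]$ and, if $s_k<1$, a Brownian meander on $[s_k,1]$. This classical fact (compare Durrett, Iglehart and Miller \cite{DIM}) can be read off from the transition density
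\[
 k_t(x,y)=(2\pi t)^{-1/2}\ee^{-(x-y)^2/(2t)}\big(1-\ee^{-2xy/t}\big)
\]
of the Wiener process killed at $0$. We claim that
\begin{equation}\label{Lq}
 \EE\Big|\int_0^1h\,\dd X\Big|\leq C'\|h\|_{L^q},\qquad h\in L^q([0,1]),
\end{equation}
with $C'$ independent of $\eps\leq1$ and $z$. It suffices to consider step functions $h$ supported in one half of one piece.

Consider a bridge piece of length $2l$ from $x_0$ to $x_1$. Let $R$ be the three-dimensional Bessel process started at $x_0$. The first half of the piece has density
\[
 \frac{x_0\,k_l(R_l,x_1)}{R_l\,k_{2l}(x_0,x_1)}
\]
with respect to the law of $R$. This density is uniformly bounded, because $k_l(x,y)=O(xy)$, and $k_{2l}(x_0,x_1)\asymp x_0x_1$ for bounded $x_0,x_1$. The process $R$ is a Wiener process plus the drift $1/R$, and $\EE(1/R_t)\leq t^{-1/2}$. Therefore
\[
 \EE\Big|\int_0^lh\,\dd R\Big|\leq\|h\|_{L^2}+\int_0^l|h(t)|\,t^{-1/2}\,\dd t=O(\|h\|_{L^q}),
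\]
since $q>2$. The second half of a bridge piece is treated by time reversal.

For the free piece, again of length $2l$, let $\pi_t(x):=\int_0^\infty k_t(x,y)\,\dd y$. For fixed $t$ we have $\pi_t(x)\asymp\min(x,1)$. The first half has the bounded density $x_0\pi_l(R_l)/(R_l\pi_{2l}(x_0))$ with respect to the law of $R$, so the preceding estimate applies. If $h$ is supported in the second half, dropping the positivity requirement there gives the bound $\|h\|_{L^2}\,\pi_l(x_0)/\pi_{2l}(x_0)$. This proves \eqref{Lq}.

By Fatou's lemma, \eqref{Lq} holds for $X^*$ and step functions $h$. This defines $\int_0^1h\,\dd X^*$ for all $h\in L^q$ by continuity. Approximating $v_i'$ by step functions, we conclude that the law of $\zeta$ under $\PP_{\eps z}(\,\cdot\mid K)$ converges weakly to that of
\[
 \zeta^*:=\Big(\int_0^1v_i'\,\dd X^*\Big)_{i\leq n}.
\]

\smallskip
\noindent{\sl Part {\rm(i)}, step 3: the density at the origin.}
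Let $c\in\RR^n\setminus\{0\}$ and $g:=\sum_ic_iv_i$. Then $g\in V\setminus L_S$, so by (P) the function $g$ fails to be concave on some component of $(0,\infty)\setminus S$. Hence there is a smooth $\phi\geq0$, vanishing on $S\cup\{0\}$, with $\langle g,\phi\rangle=-1$. By \eqref{Lq}, there is $M>0$ such that the event
\[
 A:=K\cap\{\langle g,B\rangle\leq M,\ \langle\phi,B\rangle\leq M\}
\]
satisfies $\PP_{\eps z}(A\mid K)\geq\frac12$ for all $\eps\leq1$ and $z\in\Pi$. The translate $A+(M+1)\phi$ is contained in $K\cap\{\langle g,B\rangle\leq-1\}$. The Cameron--Martin formula for $\PP_{\eps z}$ now gives
\[
 \PP_{\eps z}(c\cdot\zeta\leq-1\mid K)\geq\frac12\exp\Big(-M(M+1)-\frac12(M+1)^2\|\phi\|^2\Big).
\]
Consequently $\PP(c\cdot\zeta^*\leq-1)>0$ for every $c\neq0$.

We use three standard facts on log-concave probability measures on $\RR^n$. They form a weakly closed class, and those not concentrated on a hyperplane have log-concave densities (Borell \cite{Bor74}, \cite{Bor75}). If log-concave densities converge in distribution to a density, then they converge almost everywhere (Cule and Samworth \cite[Proposition 2]{CS}).

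The support of $\zeta^*$ is thus convex. It lies in no half-space $\{c\cdot y\geq0\}$, so it contains $0$ in its interior. Hence $\zeta^*$ has a log-concave density $\chi$ that is positive and continuous near $0$, and $\chi_{\eps,z}\to\chi$ almost everywhere. Convex functions that converge to finite limits on a dense subset of an open convex set converge locally uniformly on that set. Applying this to $-\log\chi_{\eps,z}$ gives $\chi_{\eps,z}(0)\to\chi(0)$, which completes the proof of (i).

\smallskip
\noindent{\sl Part {\rm(ii)}.}
We first choose a finite set $T$ and a function $g\in V$, concave on each component of $(0,\infty)\setminus T$, such that the measure $\mu$ in \eqref{ibp} has infinite support. If $S$ is infinite, take $T:=\emptyset$ and $g:=g_0$. Otherwise take $T:=S$ and a function $g$ violating (P). If $\mu$ had finite support in this case, then $g$ would be piecewise linear, with a corner outside $S$. For large $N$, the function $g+Ng_0$ would belong to $\cC$ and have the same corner, contrary to the definition of $S$.

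Suppose that $\cE(\eps)\leq M\log(1/\eps)$ along a sequence $\eps\downarrow0$. Let $f$ be a minimizer and $u:=\eps+f$. If $T\neq\emptyset$, then $\sum_s\alpha_sf(s)=0$ by \eqref{g0}. Since $f>-\eps$, it follows that $f(s)=O(\eps)$ for $s\in T$. Let $\widetilde f$ be $f$ minus its orthogonal projection onto $L_T$. This projection is the piecewise linear interpolation of $f$ on $T$, so
\[
 \widetilde f|_T=0,\qquad\|f-\widetilde f\|=O(\eps),\qquad\|\widetilde f\|\leq\|f\|\leq\sqrt{2M\log(1/\eps)}.
\]
Fix $\theta\in(\frac1q,\frac12)$. The negative part of $\widetilde f$ satisfies
\[
 \widetilde f_-\leq\min\big(O(\eps),\|f\|\Delta^{1/2}\big)\leq O(\eps^{1-2\theta})\,\|f\|^{2\theta}\Delta^\theta.
\]
Since $\langle g,\widetilde f\rangle=O(\eps)$, \eqref{ibp} gives $\int\widetilde f_+\,\dd\mu\leq\eps^{1-2\theta+o(1)}$.

For any $N\in\NN$ we can fix $N$ disjoint non-degenerate compact intervals $J\subset(0,1)\setminus T$ with $\mu(J)>0$. On each of them,
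\[
 \min_Ju\leq\eps^{1-2\theta+o(1)},\qquad\max_Ju\geq\big(\kappa|J|/\cE(\eps)\big)^{1/2}\geq\eps^{o(1)}.
\]
By \eqref{osc} we get $M\geq N\sqrt{2\kappa}\,(1-2\theta)$, which is false for large $N$. Thus $\cE(\eps)/\log(1/\eps)\to\infty$, and (ii) follows from Theorem \ref{ThmMain}.
\proofend

The exponent $2/3$ enters through the following elementary lemma.

\begin{Lem}\label{LemHolder}
Let $J$ be $[0,1]$ or $(0,1)$, and let $\mu$ be a locally finite measure on $J$ whose absolutely continuous part has density $\rho$. For positive $w$ put $\Psi(w):=\int w^{-2}+2\int w\,\dd\mu$. Let $w_0$ be positive and locally Lipschitz on $J$, with $\Psi(w_0)<\infty$. Then
\[
 \inf_w\Psi(w)=3\int\rho^{2/3},
\]
where $w$ runs over the positive, locally Lipschitz functions on $J$ that agree with $w_0$ outside a compact subset of $J$.
\end{Lem}

\noindent{\bf Proof.}
The convex function $w\mapsto w^{-2}+2\rho w$ has infimum $3\rho^{2/3}$, reached at $w=\rho^{-1/3}\in(0,\infty]$. This gives the lower bound.

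Let $v_n$ be the function $\rho^{-1/3}/w_0$ truncated to $[1/n,n]$, and redefined as $1/n$ on a Lebesgue null set that carries the singular part of $\mu$. The integrand $w^{-2}+2\rho w$ is no larger at $w_0v_n$ than at $w_0$. By dominated convergence, $\Psi(w_0v_n)\to3\int\rho^{2/3}$. With respect to the finite measure $w_0^{-2}\,\dd t+w_0\,\dd\mu$, each $v_n$ is an almost everywhere limit of Lipschitz functions that take values in $[1/n,n]$ and equal $1$ outside a compact subset of $J$. Another use of dominated convergence finishes the proof.
\proofend

\noindent{\bf Proof of Theorem \ref{ThmAiry}.}
For $\phi\in C([0,1])$ with $\min\phi>-1$, put $U(\phi):=\int(1+\phi)^{-2}$. Let $D$ be the infimum of $U$ over such $\phi$ in $V^\perp$, so that $D\leq U(0)=1$. Clearly $\eps^2\cE(\eps)\geq\kappa D$. On the other hand, for each such $\phi\in V^\perp$, Lemma \ref{LemTest} with $f=\eps\phi$ and $\sigma=\eps(1+\phi)$ gives $-\eps^2\log p(\eps)\leq\kappa U(\phi)+o(1)$. In view of Theorem \ref{ThmMain}, we have $\eps^2\log p(\eps)\to-\kappa D$. It remains to show that $D$ is the supremum in \eqref{airy}.

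Let $g\in\cC$ with $0<g'(0+)<\infty$. The measure $\mu=-g''$ on $(0,1]$ has total mass $g'(0+)$, and $\int\phi\,\dd\mu=\langle g,\phi\rangle=0$ for $\phi\in V^\perp$. By H\"older's inequality,
\[
 \Big(\int|g''|^{2/3}\Big)^3\leq\Big(\int(1+\phi)\,\dd\mu\Big)^2U(\phi)=g'(0+)^2\,U(\phi).
\]
Hence the supremum is at most $D$.

For the converse we may assume that $D>0$. In $C([0,1])\times\RR$, the open convex set $\{(\phi,r):\min\phi>-1,\ r>U(\phi)\}$ does not meet the affine subspace $V^\perp\times\{D\}$. By the Hahn--Banach theorem, some closed hyperplane contains the subspace and misses the set. The hyperplane is not vertical, because the set contains $(0,2)$. So there is a finite signed measure $\mu$ on $[0,1]$ that annihilates $V^\perp$ and satisfies
\[
 U(\phi)+2\int\phi\,\dd\mu\geq D\qquad\text{whenever }\min\phi>-1.
\]
Taking large multiples of non-negative functions shows that $\mu\geq0$. Put $M:=\mu([0,1])$ and $g(t):=\int\min(s,t)\,\mu(\dd s)$. Then $g\perp V^\perp$, so $g\in\cC$, and $g'(0+)\leq M$. With $I_g:=\int|g''|^{2/3}$, Lemma \ref{LemHolder} applied to $w=1+\phi$ gives $D\leq3I_g-2M$. In particular $g\neq0$. Finally, the arithmetic-geometric mean inequality yields
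\[
 D\leq3I_g-2M\leq\frac{I_g^3}{M^2}\leq\frac{I_g^3}{g'(0+)^2}.
\]
\proofend

\noindent{\bf Proof of Theorem \ref{ThmUnb}.}
Let $\mu:=\dd h$ on $(0,1)$ and $\Delta(t):=\min(t,1-t)$, and fix $\theta\in(\frac1q,\frac12)$. By \eqref{ibp}, applied to $-g$ and $T=\{1\}$, a function $f\in H$ is orthogonal to $V$ if and only if $f(1)=0$ and $\int f\,\dd\mu=0$. Moreover, $w_0:=\Delta^\theta$ satisfies the assumption of Lemma \ref{LemHolder} on $(0,1)$. Hence $I<\infty$.

For $r>2$, the function $\min(1,r\Delta)$ competes in the definition of $\omega(r)$, and every competitor is at most $\min(1,\sqrt{2r\Delta})$. Therefore
\begin{equation}\label{omega}
 \ell(1/r)\leq\omega(r)\leq\int_0^1\ell\Big(\frac{y^2}{2r}\Big)\dd y,\qquad r>2.
\end{equation}
Since $\ell(0+)=\infty$ and $\ell(t)=O(t^{-1/q})$, we have $\omega(r)\to\infty$ and $\omega(r)=O(r^{1/q})$ as $r\to\infty$. It follows that, for some $c_0>0$ and all small $\eps$,
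\begin{equation}\label{Msize}
 \cM(\eps)\geq c_0\,\eps^{-2(q-2)/(q+2)},\qquad\text{while}\qquad\eps^2\cM(\eps)\to0.
\end{equation}

\smallskip
\noindent{\sl Upper bound.}
Fix $\eta\in(0,1)$. By Lemma \ref{LemHolder} and the arithmetic-geometric mean inequality, there is a positive, locally Lipschitz function $w$ on $(0,1)$, equal to $\Delta^\theta$ near $0$ and $1$, such that
\[
 M_w^2\int w^{-2}\leq(I+\eta)^3,\qquad\text{where }M_w:=\int w\,\dd\mu.
\]
Choose $r=r(\eps)$ attaining the infimum in \eqref{unb} up to the factor $1+\eta$. By \eqref{Msize}, $\omega(r)\to\infty$, and so $r\to\infty$. Choose a competitor $\phi$ for $\omega(r)$ with $A:=\int\phi\,\dd\mu\geq(1-\eta)\omega(r)$, and put
\begin{gather*}
 \delta:=\frac{\eta M_w}{2A},\qquad w_\delta:=(w-\delta)_+,\qquad N:=\frac A{\int w_\delta\,\dd\mu},\\
 f:=\eps(1-\eta)(Nw_\delta-\phi),\qquad\sigma:=\eps\big(\eta+(1-\eta)Nw_\delta\big).
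\end{gather*}
Then $f$ is admissible, $0<\sigma\leq\eps+f$, and $\sigma(0)=\sigma(1)$.

We have $N\geq A/M_w$, and $N\sim A/M_w$ because $\delta\to0$. For small $\eps$ this gives $N\delta\leq\eta$, whence $\sigma\geq\eps(1-\eta)Nw$ and
\[
 \int\sigma^{-2}\leq\frac{(I+\eta)^3}{(1-\eta)^4\eps^2\omega(r)^2}.
\]
From the form of $w$ near the endpoints, $\|w_\delta\|^2=O(\delta^{2-1/\theta})$. Thus
\[
 N^2\|w_\delta\|^2=O(A^{1/\theta})=O(r^{1/(q\theta)})=o(r),
\]
and so $\frac12\|f\|^2+\frac1{10}\int\sigma'^2\leq(1+o(1))\eps^2r$. For this pair $f,\sigma$, the right-hand side of \eqref{test} bounds both $-\log p(\eps)$ and $\cE(\eps)$. Since $\eta$ is arbitrary, both are at most $(1+o(1))\cM(\eps)$.

\smallskip
\noindent{\sl Lower bound.}
Let $f$ be a minimizer, $u:=\eps+f$ and $r:=1+\|f\|^2/(2\eps^2)$. The function $f_-/\eps$ competes for $\omega(r)$, so
\[
 \int f_+\,\dd\mu=\int f_-\,\dd\mu\leq\eps\,\omega(r).
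\]
Let $J\subset(0,1)$ be a compact interval with $I_J:=\int_J(h')^{2/3}\,\dd t>0$. Then $\int_Ju\,\dd\mu\leq\eps(\mu(J)+\omega(r))$, and H\"older's inequality gives
\[
 \cE(\eps)\geq\eps^2(r-1)+\frac{\kappa I_J^3}{\eps^2(\mu(J)+\omega(r))^2}.
\]
We already know that $\eps^2\cE(\eps)\to0$, so $\omega(r)\to\infty$. Hence $\liminf\cE(\eps)/\cM(\eps)\geq(I_J/I)^3$. Letting $J$ increase to $(0,1)$, we obtain $\cE\sim\cM$. By \eqref{Msize}, the logarithmic term in \eqref{main} is negligible, and \eqref{unb} follows.

\smallskip
\noindent{\sl The special cases.}
In case (i), \eqref{omega} and dominated convergence give $\omega(r)\sim c(\log r)^\gamma$ as $r\to\infty$. By \eqref{Msize}, only values $r\leq\eps^{-4}$ matter in \eqref{unb}, which gives the lower estimate for $\cM$. The choice $r=\eps^{-4+\eta}$, with $\eta$ arbitrarily small, gives the matching upper estimate. In case (ii), $\omega(r)\asymp r^\beta$, and the two terms in \eqref{unb} balance at $r\asymp\eps^{-4/(1+2\beta)}$.

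Finally, let $h(1-t)=-h(t)$, so that $\mu$ is symmetric about $\frac12$. Enlarging $V$ can only increase $\cE$, so the lower bound persists. By convexity, the functions $w$ and $\phi$ in the upper bound can be replaced by their averages with their reflections. Then $f'$ is antisymmetric about $\frac12$. Hence $f$ is also orthogonal to the added functions, and the upper bound persists as well.
\proofend

\noindent{\bf Proof of Corollary \ref{CorBL}.}
In the first case $g'(0)\neq0$, and the continuous function $g''$ does not vanish identically on $[0,1]$. Theorem \ref{ThmAiry} gives the assertion. In the second case $\cC=\{0\}$ and $S=\emptyset$, so (P) holds and $\nu=1$.
\proofend

\noindent{\bf Proof of Corollary \ref{CorKS}.}
(i) The scores have mean zero, so a non-zero combination of them is not constant. If no such combination is monotone, then $S=\{1\}$, $d=1$ and (P) holds, whence $\nu=2$. Otherwise $V$ contains a function that is concave and continuously differentiable on $(0,1)$ but not affine there. It cannot be piecewise affine with finitely many pieces, so (P) fails.

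(ii) The Cauchy scores span the same space as $\sin(2\pi t)$ and $\cos(2\pi t)$. The score for the normal variance is proportional to $\Phi^{-1}(t)^2-1$, where $\Phi$ is the standard normal distribution function. Part (i) applies to both.

For the Laplace family, the derivatives of the elements of $V$ are
\[
 c_0+c_1\sign(t-\tfrac12)+c_2\log\min(t,1-t).
\]
Such a function is non-increasing on both halves of $(0,1)$ only if $c_2=0$. Thus $S=\{\frac12,1\}$, $d=2$, (P) holds and $\nu=4$.

For the exponential family we may take $h(t)=-\log(1-t)-1$. Then $I=\int_0^1(1-t)^{-2/3}\,\dd t=3$ and $\ell(\eps^4)\sim4\log(1/\eps)$. For the normal mean, $h=\Phi^{-1}$, so
\[
 I^3=\Big(\int_\RR\Phi'(x)^{1/3}\,\dd x\Big)^3=6\sqrt3\,\pi,\qquad\ell(\eps^4)^2\sim32\log(1/\eps).
\]
Both rows follow from Theorem \ref{ThmUnb}(i). The last assertion of that theorem allows us to add the score for the normal variance.

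For the logistic family the location score is $2t-1$, so $t-t^2/2\in\cC$. For this function the quotient in \eqref{airy} takes its largest possible value $1$, whether or not the scale is estimated.
\proofend

\noindent{\bf Proof for Remark \ref{RemSharp}.}
For $V=\spn\{t-t^2/2\}$, Theorems \ref{ThmMain} and \ref{ThmAiry}, together with the bound $\eps^2\cE(\eps)\geq\kappa D$ from the proof of the latter, give $-\log p(\eps)\sim\cE(\eps)=\kappa\eps^{-2}$. This proves the first assertion.

For the second, let $V$ be spanned by $\sum_{j=1}^k\min(t,j/k)$. Theorem \ref{ThmPower} gives $-\log p(\eps)\sim(3k-1)\log(1/\eps)$. Let $\Delta$ be the distance from $\{0,\frac1k,\dots,1\}$, and put $u:=(\eps^2+\sqrt{8\kappa}\,\Delta)^{1/2}$. Then $u-\eps$ is admissible and $\frac12u'^2=\kappa u^{-2}$ almost everywhere. Hence
\[
 \cE(\eps)\leq2\kappa\int u^{-2}=k\sqrt{8\kappa}\,\log(1/\eps)+O(1).
\]
So the coefficient on the right of \eqref{main} must be at least $(3k-1)/(k\sqrt{8\kappa})$ for every $k$.
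\proofend

\noindent{\bf Proof for Remark \ref{RemCantor}.}
Let $\mu$ be the Cantor measure, $\alpha:=\log2/\log3$, and $\Delta$ the distance from the Cantor set. Here $f\perp V$ means $\int f\,\dd\mu=0$, so $(\eps^2+\Delta)^{1/2}-\eps$ is admissible. The set $\{\Delta\leq s\}$ has Lebesgue measure $O(s^{1-\alpha})$, whence
\[
 \cE(\eps)\leq\Big(\frac18+\kappa\Big)\int(\eps^2+\Delta)^{-1}=O(\eps^{-2\alpha}).
\]
Conversely, let $f$ be admissible and $u:=\eps+f$, and choose $n$ with $3^{-n-1}<\eps^2\leq3^{-n}$. Since $\int u\,\dd\mu=\eps$, at least half of the $2^n$ intervals of the $n$th generation contain a point where $u\leq2\eps$. If $u\leq4\eps$ throughout such an interval, then it contributes at least $\kappa/16$ to \eqref{defE}. Otherwise it contributes at least $\sqrt{2\kappa}\log2$, by \eqref{osc}. Thus $\cE(\eps)\asymp\eps^{-2\alpha}$, and Theorem \ref{ThmMain} applies.
\proofend

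\noindent{\bf Proof for Remark \ref{RemL2}.}
The function $g'$ is positive, strictly decreasing and square integrable, so $S=(0,1]$. Put $L:=\log(1/\eps)$, $f_0(t):=(\eps^2+t)^{1/2}-\eps$ and $f_1(t):=g(\min(t,\eps^4))$. Direct integration gives
\[
 \langle g,f_0\rangle=O(L^{1/4}),\qquad\langle g,f_1\rangle=\|f_1\|^2\asymp L^{-1/2},\qquad\max f_1\leq2\eps^2.
\]
Hence $f:=f_0-cf_1$ is orthogonal to $g$ for some $c=O(L^{3/4})$. We have $\|f\|^2=O(L)$, and $\eps+f(t)\geq\frac12(\eps^2+t)^{1/2}$ for small $\eps$. So $\cE(\eps)=O(L)$, and the second inequality in \eqref{main} gives the assertion.
\proofend

\appendix

\noindent{\bf\Large Appendix}

\section{Comparison with related lower tail problems}\label{App}

The KL eigenvalues determine the law of $\int_0^1Y_t^2\,\dd t$, which is the object of \cite{Naz}, \cite{Pet} and \cite{NP}. They do not determine even the type of decay of $p$. To see this within the class of \cite{BL}, let
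\[
 g(t):=\sqrt3\Big(t-\frac{t^2}2\Big),\qquad\widetilde g(t):=g(t)-\frac{32\sqrt3}{\pi^3}\sin\frac{\pi t}2.
\]
The reflection of $L^2([0,1])$ in the hyperplane orthogonal to $\sin(\pi t/2)$ commutes with the covariance operator of $B$ and maps $g$ to $\widetilde g$. Thus $\|g\|=\|\widetilde g\|=1$, and the two processes \eqref{defY} have the same KL eigenvalues. However, $\widetilde g''(t)=\sqrt3\,(\frac8\pi\sin\frac{\pi t}2-1)$ changes sign. By Corollary \ref{CorBL}, we have $\log p(\eps)\sim-\kappa\eps^{-2}$ for $g$, and $p(\eps)\sim C\eps$ for $\widetilde g$.

On the logarithmic scale, the two-sided problem is well known to be insensitive to finite rank perturbations. Indeed, Anderson's inequality and the independence of $Y$ and $\xi$ give
\[
 \PP(\max|B|\leq\eps)\leq\PP(\max|Y|\leq\eps)\leq c_m^{-1}\eps^{-3m}\PP(\max|B|\leq\eps+\eps^3).
\]
Hence $\log\PP(\max|Y|\leq\eps)\sim-\pi^2/(8\eps^2)$ for every $V$.

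Finally, Darling \cite{Dar83} considered the supremum of a Wiener bridge minus its mean value. It has the law of the area under a Brownian excursion, and the logarithm of its lower tail is asymptotic to $-\kappa\eps^{-2}$, see Janson \cite{Jan}. So the constant $\kappa$ is classical. Darling's process is not of the form \eqref{defY}. But, like the process for the logistic location family, it has zero area and leads to a Feynman--Kac potential that does not depend on time, so the same Airy expansions are available for both. For general $V$, and in particular for the Lilliefors tests, the potential depends on time and may be unbounded or singular. Lemmas \ref{LemTest} and \ref{LemL2} take the place of these expansions.

\begin{thebibliography}{99}
\small

\bibitem{AS} F. Aurzada and T. Simon. Persistence probabilities and exponents. In {\em L\'evy Matters V}, Lecture Notes in Math. 2149, 183--224. Springer, 2015.

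\bibitem{BL} M. Barczy and R. L. Lovas. Karhunen--Lo\`eve expansion for a generalization of Wiener bridge. arXiv:1602.05084.

\bibitem{Bor74} C. Borell. Convex measures on locally convex spaces. {\em Ark. Mat.}, 12:239--252, 1974.

\bibitem{Bor75} C. Borell. Convex set functions in $d$-space. {\em Period. Math. Hungar.}, 6:111--136, 1975.

\bibitem{CS} M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. {\em Electron. J. Stat.}, 4:254--270, 2010.

\bibitem{Dar55} D. A. Darling. The Cram\'er--Smirnov test in the parametric case. {\em Ann. Math. Statist.}, 26:1--20, 1955.

\bibitem{Dar83} D. A. Darling. On the supremum of a certain Gaussian process. {\em Ann. Probab.}, 11:803--806, 1983.

\bibitem{Dur73} J. Durbin. Weak convergence of the sample distribution function when parameters are estimated. {\em Ann. Statist.}, 1:279--290, 1973.

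\bibitem{Dur75} J. Durbin. Kolmogorov--Smirnov tests when parameters are estimated with applications to tests of exponentiality and tests on spacings. {\em Biometrika}, 62:5--22, 1975.

\bibitem{Dur85} J. Durbin. The first-passage density of a continuous Gaussian process to a general boundary. {\em J. Appl. Probab.}, 22:99--122, 1985.

\bibitem{DIM} R. T. Durrett, D. L. Iglehart and D. R. Miller. Weak convergence to Brownian meander and Brownian excursion. {\em Ann. Probab.}, 5:117--129, 1977.

\bibitem{FS} P. L. Ferrari and H. Spohn. Constrained Brownian motion: fluctuations away from circular and parabolic barriers. {\em Ann. Probab.}, 33:1302--1325, 2005.

\bibitem{Fis} M. E. Fisher. Walks, walls, wetting, and melting. {\em J. Statist. Phys.}, 34:667--729, 1984.

\bibitem{Gro} P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. {\em Probab. Theory Related Fields}, 81:79--109, 1989.

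\bibitem{HMS} E. Hashorva, Yu. Mishura and G. Shevchenko. Boundary non-crossing probabilities of Gaussian processes: sharp bounds and asymptotics. arXiv:1903.06091.

\bibitem{Jan} S. Janson. Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas. {\em Probab. Surv.}, 4:80--145, 2007.

\bibitem{KKW} M. Kac, J. Kiefer and J. Wolfowitz. On tests of normality and other tests of goodness of fit based on distance methods. {\em Ann. Math. Statist.}, 26:189--211, 1955.

\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional inequalities. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:885--899, 2013.

\bibitem{LS} W. V. Li and Q.-M. Shao. Lower tail probabilities for Gaussian processes. {\em Ann. Probab.}, 32:216--242, 2004.

\bibitem{Lil67} H. W. Lilliefors. On the Kolmogorov--Smirnov test for normality with mean and variance unknown. {\em J. Amer. Statist. Assoc.}, 62:399--402, 1967.

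\bibitem{Lil69} H. W. Lilliefors. On the Kolmogorov--Smirnov test for the exponential distribution with mean unknown. {\em J. Amer. Statist. Assoc.}, 64:387--389, 1969.

\bibitem{Naz} A. I. Nazarov. On a set of transformations of Gaussian random functions. arXiv:0805.1967.

\bibitem{NP} A. I. Nazarov and Yu. P. Petrova. $L_2$-small ball asymptotics for Gaussian random functions: a survey. arXiv:2305.08927.

\bibitem{Nov} A. A. Novikov. On estimates and the asymptotic behavior of nonexit probabilities of a Wiener process to a moving boundary. {\em Math. USSR Sb.}, 38:495--505, 1981.

\bibitem{Par} T. Parker. A comparison of alternative approaches to supremum-norm goodness of fit tests with estimated parameters. MPRA Paper 36345, 2012.

\bibitem{Pet} Yu. P. Petrova. $L_2$-small ball asymptotics for a family of finite-dimensional perturbations of Gaussian functions. arXiv:1905.07804.

\end{thebibliography}

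\end{document}
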